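# One-Sample Stochastic Frank-Wolfe with an Optimal Number of Sampling Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

When the data distribution depends on the decision, an optimizer must alternate between choosing where to sample and waiting for the result. The one-sample Frank-Wolfe method of Zhang, Shen, Mokhtari, Hassani and Karbasi goes through $O(\epsilon^{-2})$ such rounds to minimize a convex function to accuracy $\epsilon$. Accelerated mini-batch methods go through $O(\epsilon^{-1/2})$. We show that, under the assumptions of Zhang et al., the dimension-free round complexity is exactly $\Theta(\epsilon^{-1/5})$. It is attained by a Frank-Wolfe method that uses one sample per iteration and $O(\epsilon^{-2})$ samples in total, with no second-order assumption on the individual losses or densities. If the score has $q\ge2$ bounded moments, the optimal exponent is $2/(3q-2)$. A batched variant is optimal in samples, linear minimizations and rounds simultaneously. The one-sample method also obtains $(1-1/e)\mathrm{OPT}-\epsilon$ for monotone DR-submodular maximization, with the same sample and round bounds.

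## 1 Introduction

Frank-Wolfe methods access a constraint set through linear minimization, which is often much cheaper than projection. Zhang et al. [1] showed that they need no mini-batches to cope with noise. Their method, 1-SFW, draws one sample per iteration and has error $O(T^{-1/2})$ after $T$ iterations, for both convex minimization and monotone DR-submodular maximization. It applies to *non-oblivious* objectives

$$F(x)=\mathbb E_{z\sim p(\cdot;x)}[\tilde F(x;z)],\qquad x\in\mathcal K,\tag{1}$$

in which the law of $z$ depends on $x$.

The rate $T^{-1/2}$ cannot be improved, and it is the same as in the *oblivious* case, where $p$ does not depend on $x$. The two cases differ in how the data are collected. An oblivious problem lets us collect everything in advance. In (1), where to sample depends on what earlier samples showed, and 1-SFW cannot order a sample until it has processed the previous one. This leads to the following question.

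> *How many successive rounds of sampling does a non-oblivious problem require, and can a one-sample Frank-Wolfe method attain this number without losing its rate?*

In a **round**, an algorithm commits to a finite list of points and receives an independent sample from $p(\cdot;x)$ for each listed $x$. Between rounds it may evaluate $\tilde F(\cdot;z)$, $p(z;\cdot)$ and their derivatives at adaptively chosen points of the domain, for any $z$ already received.

We answer the question for convex minimization and improve the upper bound for DR-submodular maximization. Tables 1 and 2 give the dependence on $\epsilon$ under Assumptions 1–4 of [1].

**Table 1. Convex minimization.**

| Ref. | batch | samples | linear minimizations | rounds |
|---|---|---|---|---|
| 1-SFW [1] | $1$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Hassani et al. [2] | $\epsilon^{-1}$ | $\epsilon^{-2}$ | $\epsilon^{-1}$ | $\epsilon^{-1}$ |
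| Lan and Zhou [3] | $\epsilon^{-3/2}$ | $\epsilon^{-2}$ | $\epsilon^{-1}$ | $\epsilon^{-1/2}$ |
| Theorem 1 | $1$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-1/5}$ |
| Theorem 2 | $\epsilon^{-3/2}$ | $\epsilon^{-2}$ | $\epsilon^{-1}$ | $\epsilon^{-1/5}$ |
| Theorem 3 (lower bound) | any | any | any | $\epsilon^{-1/5}$ |

**Table 2. Reaching $(1-1/e)\mathrm{OPT}-\epsilon$ in monotone DR-submodular maximization.**

| Ref. | batch | samples | linear minimizations | rounds |
|---|---|---|---|---|
| 1-SFW [1] | $1$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Hassani et al. [2] | $\epsilon^{-1}$ | $\epsilon^{-2}$ | $\epsilon^{-1}$ | $\epsilon^{-1}$ |
| Theorem 4 | $1$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-1/5}$ |

Our method forecasts its own trajectory and orders samples along the forecast (Section 3). Truncated likelihood ratios transfer these samples to the actual iterates, and the truncated part is estimated later. When the trajectory starts to leave the forecast, a damping step produces a negative term in the error bound. These negative terms limit the number of rounds. Section 4 states the guarantees and the lower bound, and Section 5 treats the oblivious case.

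## 2 Related Work

Momentum Frank-Wolfe [4] uses one sample per iteration and has error $O(T^{-1/3})$ when $F$ is smooth and the noise has bounded variance. The faster methods [1, 2] estimate gradient differences and rely on second-order bounds for the individual samples. Conditional gradient sliding [3] needs no such bounds, and it applies to (1) through the score-function gradient. Its $O(\epsilon^{-1/2})$ outer iterations give the best dimension-free round bound we know for this setting. For DR-submodular maximization, boosted gradient ascent [5] uses $O(\epsilon^{-2})$ samples and projections.

The cost of interaction is also studied in performative prediction [6, 7]. Those works seek stable points or mixtures, which need not minimize (1). In policy optimization, likelihood ratios are used to find stationary points with fewer samples [8, 9]. The analysis in [9] assumes that the ratios have bounded variance, which our assumptions do not provide.

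The closest ideas come from parallel convex optimization. Bubeck et al. [10] and Carmon et al. [11] reweight Gaussian perturbations to simulate gradients near a point, and then apply Monteiro–Svaiter or ball acceleration [12, 13]. In those works the algorithm chooses the Gaussian family. Here the family is given, and only a moment of its score is bounded. Our exponent $1/5$ is that of optimal third-order methods [14], although we assume only that $\nabla F$ is Lipschitz.

We borrow several ingredients:

- Splitting an importance weight into a truncated part and an on-policy correction is from ACER [15].
- Coupling linear minimization to an auxiliary gradient sequence through a multiplier follows Asgari and Neely [16].
- Bounding the error of an averaged iterate by a regret follows Cutkosky [17].
- The damping step is the interpolation step of Lookahead [18].
- The lower bound starts from a smoothed Nemirovski function [19, 20].

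What we add is the control of the forecast error and the round count through damping, the delayed correction that gives the sharp exponent, and a matching family of hard distributions.

## 3 Forecast SFW Algorithm

We treat both problems with one algorithm.

- For convex minimization, set $\theta=1$ and $\mathcal C=\mathcal K$, and take any $x_1\in\mathcal K$.
- For DR-submodular maximization, set $\theta=0$, $\mathcal C=\operatorname{conv}(\mathcal K\cup\{0\})$ and $x_1=0$.

Let $D$ be the diameter of $\mathcal C$. The iterates follow

$$x_{t+1}=x_t+\tfrac1T(v_t-\theta x_t),\qquad v_t\in\mathcal K.\tag{2}$$

This is a Frank-Wolfe step for $\theta=1$ and a continuous greedy step [21] for $\theta=0$. Iteration $t$ carries the signed weight $a_t=(2\theta-1)(1-1/T)^{T-t}$, with $0^0=1$.

Iterations are grouped into *phases* of length at most $m=\lceil T/N\rceil$. Each phase will be one round. The integer $N$ and the other parameters are fixed in Section 4.

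### 3.1 Stochastic gradient approximation

Write $p_x=p(\cdot;x)$, a density with respect to a measure $\mu$. The score-function gradient is

$$g_x(z)=\nabla\tilde F(x;z)+\tilde F(x;z)\nabla\log p(z;x),\qquad \nabla F(x)=\int p_xg_x\,d\mu .$$

Let $y_t$ be a forecast of $x_t$, and put $x_t=y_t=x_1$ for $t\le0$. At iteration $t$ we toss a fair coin and use one sample:

$$\hat g_t=\begin{cases}2a_t\min\Big\{\dfrac{p_{x_t}(z)}{p_{y_t}(z)},2\Big\}\,g_{x_t}(z),& z\sim p_{y_t}\quad\text{(heads)},\\[3mm] 2a_{t-m}\Big(1-\dfrac{2p_{y_{t-m}}(z)}{p_{x_{t-m}}(z)}\Big)_+\,g_{x_{t-m}}(z),& z\sim p_{x_{t-m}}\quad\text{(tails)}.\end{cases}\tag{3}$$

The first branch estimates the current gradient with truncated weights. The second estimates what truncation removed $m$ iterations earlier.

### 3.2 Trajectory forecast

Each phase has an anchor $w$, which predicts the average of the coming vectors $v_t$. The anchor may be infeasible, so we replace it by a nearby point of $\mathcal K$.

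We use the following result of Jaggi [22, Theorems 1 and 2]. On the problem $\min_{v\in\mathcal K}\frac12\|v-c\|^2$, $k\ge2$ Frank-Wolfe steps give objective error at most $2D^2/(k+2)$, and one of the iterates has duality gap at most $7D^2/(k+2)$. Thus $N$ steps, using no samples, give $\hat w\in\mathcal K$ with

$$\|\hat w-w\|\le\operatorname{dist}(w,\mathcal K)+2D/\sqrt N.\tag{4}$$

In a phase that opens at time $t_0$, the forecast is

$$y_{t_0}=x_{t_0},\qquad y_{t+1}=y_t+\tfrac1T(\hat w-\theta y_t).\tag{5}$$

These points lie in $\mathcal C$. For $t_0\le t<t_0+m$, both $y_t$ and $x_{t-m}$ are known at time $t_0$. We can therefore toss the coins and order all samples of the phase in one round.

The samples are read one at a time. If the phase closes early, the remaining orders are cancelled or discarded unread.

### 3.3 Variable update

The direction $d_t$ passed to the linear oracle is updated together with an auxiliary point $u_t$. Below, $\Pi_{c,r}$ denotes projection onto the Euclidean ball $\mathbb B(c,r)$, which is a rescaling about $c$.

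> **Algorithm 1 (Forecast SFW).** Set $d_1=0$, $u_1=w=x_1$ and $\kappa=1$. For $t=1,\dots,T$:
>
> 1. If no phase is open, open one. Set $\rho=\kappa^{1/q}D/\sqrt N$, and compute $\hat w$ and the forecast by (4) and (5).
> 2. Form $\hat g_t$ from one sample by (3).
> 3. Take $v_t\in\arg\min_{v\in\mathcal K}\langle d_t,v\rangle$ and compute $x_{t+1}$ by (2).
> 4. Set $d_{t+1}=\Pi_{0,\Lambda}\big(d_t+\gamma(v_t-u_t)\big)$ and $u_t^+=\Pi_{x_1,D}\big(u_t-\frac\eta\kappa(\hat g_t-d_t)\big)$.
> 5. Let $\delta=u_t^+-w$. If $\|\delta\|>\rho$, or the phase has lasted $m$ iterations, or $t=T$, close the phase and set
> $$w\leftarrow w+\frac\delta2,\qquad \kappa\leftarrow\kappa\Big(1+\frac{\|\delta\|^2}{20D^2}\Big),\qquad u_{t+1}=w.$$
> Otherwise set $u_{t+1}=u_t^+$.
>
> Output $x_{T+1}$.

## 4 Main Results

The domain $\mathcal X$ is $\mathcal K$ in the convex case, and a box $\prod_i[0,r_i]\supseteq\mathcal K$ in the DR-submodular case. Densities are positive, $\tilde F$ and $p$ are continuously differentiable in $x$, and (1) may be differentiated under the integral sign.

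**Assumption 1.** $\mathcal K$ is compact and convex, and $D>0$.

**Assumption 2.** $|\tilde F(x;z)|\le B$ for all $x\in\mathcal X$ and all $z$.

**Assumption 3.** For some $q\ge2$, $G>0$ and all $x\in\mathcal X$,

$$\mathbb E_{z\sim p_x}\|\nabla\tilde F(x;z)\|^q\le G^q,\qquad \mathbb E_{z\sim p_x}\|\nabla\log p(z;x)\|^q\le G^q .$$

**Assumption 4.** $\nabla F$ is $L$-Lipschitz on $\mathcal X$.

Assumptions 1–4 of [1] imply these with $q=4$. In particular, [1] bounds $\nabla^2\tilde F$ and the second moment of $\nabla^2\log p$, and deduces that $F$ is smooth [1, Lemma 1]. We keep only this consequence.

Put $\sigma=(1+B)G$, so that $\mathbb E_{p_x}\|g_x\|^q\le\sigma^q$ and $\|\nabla F\|\le\sigma$. Define

$$\Lambda=3\sigma+16\sigma GD+2LD,\qquad N(S)=\big\lceil80(1+GD)^{2/3}S^{1/(3q-2)}\big\rceil .$$

Algorithm 1 uses

$$N=N(T),\qquad \eta=\frac D{\Lambda\sqrt T},\qquad\gamma=\frac\Lambda{D\sqrt T}.$$

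Since $11q\le22^{q-1}$ and $22\cdot32\le80^{3/2}$, for every $S\ge1$ we have

$$11q\,(32GD)^{q-1}N(S)^{-(3q-2)/2}\le S^{-1/2}.\tag{6}$$

The first lemma describes the estimator. Let $\mathbb E_t$ denote expectation given the coins and samples read before iteration $t$. Set

$$b_t=a_t\int(p_{x_t}-2p_{y_t})_+\,g_{x_t}\,d\mu ,$$

so that $b_t=0$ for $t\le0$.

**Lemma 1.** *Under Assumptions 1–3,*

$$\mathbb E_t\hat g_t=a_t\nabla F(x_t)-b_t+b_{t-m},\qquad\mathbb E_t\|\hat g_t\|^2\le6\sigma^2,$$

$$\|b_t\|\le\sigma\min\{1,\,2G\|x_t-y_t\|\}^{q-1}.$$

The second lemma is deterministic and concerns only the phase rule. Let $\delta_k$ be the value of $\delta$ when phase $k$ closes, and let $\kappa(t)$ be the value of $\kappa$ used at iteration $t$. Let $\bar\kappa$ be its final value, and put $\bar\rho=\bar\kappa^{1/q}D/\sqrt N$.

**Lemma 2.** *For every sequence $u_t^+\in\mathbb B(x_1,D)$ and every $x\in\mathcal K$, the following hold.*

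*(a) There are at most $13qN$ phases.*

*(b) $\sum_{t=1}^T\frac{\kappa(t)}2\big(\|u_t-x\|^2-\|u_t^+-x\|^2\big)\le(5-\bar\kappa)D^2$.*

*(c) $\sum_k\|\delta_k\|\le8qN\bar\rho$.*

*(d) If $m\ge2$, then for any vectors $b_t$ with $\|b_t\|\le\beta$ and $b_t=0$ for $t\le0$,*

$$\sum_{t=1}^T\langle b_t-b_{t-m},u_t-x\rangle\le\beta T\min\{11q\bar\rho,\,2D\}.$$

These lemmas explain the exponent. As long as $\kappa$ is bounded, $u_t$ stays within order $N^{-1/2}$ of the anchor. A phase covers about a $1/N$ fraction of the run, so $x_t$ stays within order $N^{-3/2}$ of its forecast. The truncated part of the gradient then has size $N^{-3(q-1)/2}$. Since it is delayed rather than lost, its effect is smaller by a further factor $N^{-1/2}$. The total is $N^{-(3q-2)/2}$. If $\kappa$ grows, the negative term in (b) pays for the larger errors. The next lemma is the precise statement.

**Lemma 3.** *Under Assumptions 1–4, for every $x\in\mathcal K$, Algorithm 1 satisfies*

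$$\mathbb E\sum_{t=1}^Ta_t\langle\nabla F(x_t),v_t-x\rangle\le12\Lambda D\sqrt T .$$

Below, $x^*$ is an optimal point of $\mathcal K$. No hidden constant depends on the dimension.

### 4.1 Convex Minimization

**Theorem 1 (Convex).** *Let Assumptions 1–4 hold and let $F$ be convex. Given $T\ge1$, let $k$ be the largest integer with $2^{k+1}-1\le T$. Run Algorithm 1 with horizons $1,2,4,\dots,2^k$, starting each run at the previous output. The last output $\hat x\in\mathcal K$ satisfies*

$$\mathbb E[F(\hat x)-F(x^*)]\le\frac{56\Lambda D}{\sqrt T}.$$

*There are at most $T$ iterations, each using one sample and one linear minimization. On every execution the number of rounds is $O(T^{1/(3q-2)})$, and the forecasts use $O(T^{2/(3q-2)})$ further linear minimizations. These hidden constants depend only on $q$ and $GD$.*

For $q=4$, the rate of [1, Theorem 1] is obtained in $O(T^{1/10})$ rounds instead of $T$. If unread samples are also charged, Lemma 2(a) shows that the sample count grows by a factor of at most $26q$.

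If batches are allowed, the same phase rule can be placed inside conditional gradient sliding [3]. Appendix E gives the algorithm.

**Theorem 2 (Convex, batched).** *Let Assumptions 1–4 hold, let $F$ be convex, and put $\Gamma=\Lambda D/\epsilon\ge1$. A point $\hat x\in\mathcal K$ with $\mathbb E[F(\hat x)-F(x^*)]\le\epsilon$ can be found with*

$$O(\Gamma^2)\text{ samples},\qquad O(\Gamma)\text{ linear minimizations},\qquad O(\Gamma^{2/(3q-2)})\text{ rounds}.$$

The orders $\epsilon^{-2}$ for samples and $\epsilon^{-1}$ for linear minimizations are optimal already for oblivious problems [23, 24]. The latter bound concerns methods that build their output from the answers of the linear oracle. We now show that the round count is optimal too.

### 4.2 Lower Bound on the Number of Rounds

**Theorem 3 (Lower bound).** *For every $q\ge2$ there is a constant $C_q$ with the following property. Let $N,n\ge1$ be integers. Consider any randomized algorithm that uses fewer than $N$ rounds, and at most $n$ samples and evaluations in total. There is a convex instance of (1) on the unit ball $\mathcal K$ in dimension $O(nN^4)$ on which its output $\hat x\in\mathcal K$ satisfies*

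$$\mathbb E[F(\hat x)-F(x^*)]\ge\tfrac14\,28^{1-q}\,N^{-(3q-2)/2}.$$

*The instance satisfies Assumptions 1–4 with $B,G,L\le C_q$. Moreover, $\|\nabla\tilde F\|$, $\|\nabla^2\tilde F\|$ and $\mathbb E_{p_x}\|\nabla^2\log p\|^{q/2}$ are at most $C_q$ throughout $\mathcal K$.*

For $q=4$, the instance satisfies Assumptions 1–4 of [1], including the second-order conditions that our upper bounds omit. Hence $\Theta(\epsilon^{-1/5})$ is the dimension-free round complexity of that class.

### 4.3 Monotone DR-Submodular Maximization

A differentiable $F$ is monotone and DR-submodular on $\mathcal X$ if $\nabla F(x)\ge\nabla F(y)\ge0$ whenever $x\le y$, with inequalities read coordinatewise.

**Theorem 4 (Submodular).** *Let Assumptions 1–4 hold, and let $F$ be nonnegative, monotone and DR-submodular on $\mathcal X$. One run of Algorithm 1 returns $x_{T+1}\in\mathcal K$ with*

$$\mathbb E F(x_{T+1})\ge(1-e^{-1})F(x^*)-\frac{13\Lambda D}{\sqrt T}.$$

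*It reads $T$ samples, uses at most $13qN(T)$ rounds, and makes at most $T+13qN(T)^2$ linear minimizations.*

For $q=4$, this gives the guarantee of [1, Theorem 3] with $O(\epsilon^{-2})$ samples and $O(\epsilon^{-1/5})$ rounds.

## 5 Oblivious Setting

### 5.1 Algorithm

If $p$ does not depend on $x$, there is nothing to forecast. Delete Steps 1 and 5 of Algorithm 1, keep $\kappa=1$, and set

$$\hat g_t=a_t\nabla\tilde F(x_t;z_t),\qquad u_{t+1}=u_t^+ .$$

Each sample is differentiated at one point only, and the state consists of $x_t$, $d_t$ and $u_t$.

### 5.2 Theoretical results

**Theorem 5.** *In the oblivious setting, let Assumptions 1 and 4 hold, and suppose that $\mathbb E\|\nabla\tilde F(x;z)\|^2\le\sigma^2$ on $\mathcal X$. With $\Lambda=3\sigma+2LD$, the simplified algorithm satisfies the error bounds of Theorems 1 and 4 for the respective classes of objectives. It uses exactly one stochastic gradient and one linear minimization per iteration.*

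The corresponding statement in [1, Theorem 4] requires every $\tilde F(\cdot;z)$ to be smooth. Without that requirement, the one-sample guarantee of [4] is $O(T^{-1/3})$.

## 6 Conclusion

With $q$ bounded score moments, smooth convex non-oblivious optimization has round complexity $\Theta(\epsilon^{-2/(3q-2)})$. A one-sample Frank-Wolfe method attains it at the optimal sample complexity, and the upper bound extends to monotone DR-submodular maximization.

Unlike 1-SFW, Algorithm 1 needs upper bounds on the problem constants, evaluates likelihood ratios, and stores its last $m$ iterates and forecasts. We have not proved a matching round lower bound for DR-submodular maximization, and we do not improve the non-convex theorem of [1].

## Appendix A. Proof of Lemma 1

Taking the fair coin into account, the two branches of (3) contribute $a_t\int\min\{p_{x_t},2p_{y_t}\}g_{x_t}\,d\mu$ and $b_{t-m}$ to the mean. The first contribution equals $a_t\nabla F(x_t)-b_t$.

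Since $\min\{r,2\}^2\le2r$ for $r\ge0$ and $|a_t|\le1$, the branches contribute at most $4\sigma^2$ and $2\sigma^2$ to the second moment.

For the last claim, fix $x,y\in\mathcal C$. We have $\nabla_xp_x^{1/q}=q^{-1}p_x^{1/q}\nabla\log p_x$. Minkowski's integral inequality along the segment $[y,x]$ therefore gives

$$\|p_x^{1/q}-p_y^{1/q}\|_{L^q(\mu)}\le G\|x-y\|/q .$$

On $A=\{p_x>2p_y\}$,

$$p_x^{1/q}-p_y^{1/q}\ge(1-2^{-1/q})p_x^{1/q}\ge\frac{p_x^{1/q}}{2q}.$$

Thus $(\int_Ap_x\,d\mu)^{1/q}\le\min\{1,2G\|x-y\|\}$. By Hölder's inequality,

$$\int(p_x-2p_y)_+\|g_x\|\,d\mu\le\sigma\Big(\int_Ap_x\,d\mu\Big)^{1-1/q}\le\sigma\min\{1,2G\|x-y\|\}^{q-1}.\qquad\blacksquare$$

## Appendix B. Proof of Lemma 2

Let $w_k,\kappa_k,\rho_k$ be the values in phase $k$, and let $P$ be the number of phases, so that $\bar\kappa=\kappa_{P+1}$. The points $u_t$, $u_t^+$, $w_k$ and $x$ lie in $\mathbb B(x_1,D)$, so their mutual distances are at most $2D$. Step 5 also ensures that

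$$\|u_t-w_k\|\le\rho_k\le\bar\rho\quad\text{for every iteration $t$ of phase $k$.}\tag{7}$$

**(a)** At most $T/m+1\le N+1$ phases close with $\|\delta_k\|\le\rho_k$.

To count the others, consider $Z_k=D^2/\rho_k^2=N\kappa_k^{-2/q}$. This sequence is positive and nonincreasing, and $Z_1=N$. If $\|\delta_k\|>\rho_k$, then $\rho_k<2D$, so $\alpha=1/(20Z_k)\le1/5$. Since $2/q\le1$,

$$Z_{k+1}\le Z_k(1+\alpha)^{-2/q}\le Z_k\Big(1-\frac2q\cdot\frac\alpha{1+\alpha}\Big)\le Z_k-\frac1{12q}.$$

This can happen at most $12qN$ times. Hence $P\le12qN+N+1\le13qN$.

**(b)** Put $E_k=\|w_k-x\|^2\le4D^2$. The terms of phase $k$ telescope to

$$\frac{\kappa_k}2\big(\|w_k-x\|^2-\|w_k+\delta_k-x\|^2\big)=\kappa_k(E_k-E_{k+1})-\frac{\kappa_k}4\|\delta_k\|^2 ,$$

where the equality uses $w_{k+1}=w_k+\delta_k/2$.

Since $\kappa_k$ is nondecreasing, summation by parts gives $\sum_k\kappa_k(E_k-E_{k+1})\le4D^2\bar\kappa$. The update of $\kappa$ gives $\kappa_k\|\delta_k\|^2/4=5D^2(\kappa_{k+1}-\kappa_k)$. The total is therefore at most

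$$4D^2\bar\kappa-5D^2(\bar\kappa-1)=(5-\bar\kappa)D^2 .$$

**(c)** We use $\ln(1+\alpha)\ge5\alpha/6$ on $[0,1/5]$, and then $\ln s\le s/e$ with $s=\bar\kappa^{2/q}$. This gives

$$\sum_k\|\delta_k\|^2\le24D^2\ln\bar\kappa\le\frac{12q}eD^2\bar\kappa^{2/q}=\frac{12}e\,qN\bar\rho^2 .$$

Cauchy–Schwarz and (a) finish the proof, because $13\cdot12/e<64$.

**(d)** Here $N<T$, so $m\le2T/N$. The sum equals

$$\sum_{t=1}^{T-m}\langle b_t,u_t-u_{t+m}\rangle+\sum_{t=T-m+1}^T\langle b_t,u_t-x\rangle ,$$

which is at most $2D\beta T$.

For the other bound, (7) shows that $\|u_t-u_{t+m}\|$ is at most $2\bar\rho$ plus the sum of $\|\delta_k\|/2$ over the phases closing in $[t,t+m-1]$. Each phase is counted for at most $m$ values of $t$. Using (c) and $D/N\le\bar\rho$, the sum is at most

$$\beta\big(2T\bar\rho+4qmN\bar\rho+2Dm\big)\le(6+8q)\beta T\bar\rho\le11q\beta T\bar\rho.\qquad\blacksquare$$

## Appendix C. Proof of Lemma 3

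Write $\ell_t=a_t\nabla F(x_t)$ and $\zeta_t=\mathbb E_t\hat g_t-\hat g_t$. By Lemma 1,

$$\ell_t=\hat g_t+\zeta_t+b_t-b_{t-m}.$$

The choice of $v_t$ gives $\langle d_t,v_t-x\rangle\le0$. Therefore

$$\sum_t\langle\ell_t,v_t-x\rangle\le S_1+S_2+S_3+\sum_t\langle\zeta_t,u_t-x\rangle,\tag{8}$$

where

$$S_1=\sum_t\langle\ell_t-d_t,v_t-u_t\rangle,\quad S_2=\sum_t\langle\hat g_t-d_t,u_t-x\rangle,\quad S_3=\sum_t\langle b_t-b_{t-m},u_t-x\rangle .$$

The last sum in (8) has mean zero, since $u_t$ is determined before iteration $t$. We bound the other three in terms of $\bar\kappa$ and

$$Q=\max_{1\le s\le s'\le T}\Big\|\sum_{t=s}^{s'}(v_t-u_t)\Big\| .$$

Both are bounded random variables.

**The sum $S_1$.** Write $d_t+\gamma(v_t-u_t)=d_{t+1}+\pi_t$. If $\pi_t\ne0$, then $\|d_{t+1}\|=\Lambda$ and $\pi_t$ is a positive multiple of $d_{t+1}$. As $\|\ell_t\|\le\sigma$, in all cases

$$\|d_t+\gamma(v_t-u_t)-\ell_t\|^2\ge\|d_{t+1}-\ell_t\|^2+2(\Lambda-\sigma)\|\pi_t\| .$$

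Expanding the left side and using $\|v_t-u_t\|\le2D$ yields

$$\langle\ell_t-d_t,v_t-u_t\rangle\le\frac{\|d_t-\ell_t\|^2-\|d_{t+1}-\ell_t\|^2}{2\gamma}+2\gamma D^2-\frac{\Lambda-\sigma}\gamma\|\pi_t\| .$$

We sum this over $t$ using three facts. First,

$$\|d_{t+1}-\ell_{t+1}\|^2-\|d_{t+1}-\ell_t\|^2\le2(\Lambda+\sigma)\|\ell_{t+1}-\ell_t\| .$$

Second, $\|x_{t+1}-x_t\|\le D/T$ and the weights $a_t$ have total variation at most $1$, so

$$\sum_{t<T}\|\ell_{t+1}-\ell_t\|\le\sigma+LD\le\Lambda .$$

Third, summing the definition of $\pi_t$ over an interval gives $\gamma Q\le2\Lambda+\sum_t\|\pi_t\|$.

With $d_1=0$, these facts give

$$S_1\le\frac{\sigma^2/2+(\Lambda+\sigma)\Lambda+2\Lambda(\Lambda-\sigma)}\gamma+2\gamma D^2T-(\Lambda-\sigma)Q .$$

The numerator is at most $3\Lambda^2$. Hence

$$S_1\le5\Lambda D\sqrt T-(\Lambda-\sigma)Q.\tag{9}$$

**The sum $S_2$.** Projection onto $\mathbb B(x_1,D)$ does not increase the distance to $x$, and $\kappa(t)\ge1$. Thus

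$$\langle\hat g_t-d_t,u_t-x\rangle\le\frac{\kappa(t)}{2\eta}\big(\|u_t-x\|^2-\|u_t^+-x\|^2\big)+\frac\eta2\|\hat g_t-d_t\|^2 .$$

Also $\mathbb E\|\hat g_t-d_t\|^2\le(\sqrt6\sigma+\Lambda)^2\le4\Lambda^2$. Lemma 2(b) gives

$$\mathbb ES_2\le(7-\mathbb E\bar\kappa)\Lambda D\sqrt T.\tag{10}$$

**The sum $S_3$.** If $m=1$, then $y_t=x_t$ for every $t$, and $S_3=0$. Suppose $m\ge2$.

Let $t>t_0$ belong to a phase that opened at $t_0$ with anchor $w$. For $t_0\le s<t$, put

$$c_s=(1-\theta/T)^{t-1-s},\qquad c=\sum_sc_s\le m,\qquad\bar v=\frac1c\sum_sc_sv_s\in\mathcal K .$$

By (2) and (5), $T(x_t-y_t)=c(\bar v-\hat w)$. Since $\bar v$ is feasible, (4) implies

$$\|\bar v-\hat w\|\le2\|\bar v-w\|+2\bar\rho .$$

The $c_s$ are nondecreasing and end at $1$. So $\sum_sc_s(v_s-u_s)$ is a convex combination of suffix sums, and its norm is at most $Q$. Together with (7), this gives $c\|\bar v-w\|\le Q+m\bar\rho$. It follows that

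$$\|x_t-y_t\|\le\frac{4m\bar\rho+2Q}T\le\frac{8\bar\rho}N+\frac{2Q}T .$$

The same bound is trivial for $t=t_0$. By Lemma 1 and $q-1\ge1$,

$$\max_t\|b_t\|\le\sigma\max\big\{(32G\bar\rho/N)^{q-1},\ 8GQ/T\big\}.$$

Apply Lemma 2(d), pairing the first entry of this maximum with $11q\bar\rho$ and the second with $2D$. Since $\bar\rho^{\,q}=\bar\kappa D^qN^{-q/2}$, inequality (6) gives

$$S_3\le11qT\sigma\bar\rho\Big(\frac{32G\bar\rho}N\Big)^{q-1}+16\sigma GDQ\le\bar\kappa\sigma D\sqrt T+16\sigma GDQ.\tag{11}$$

Finally, insert (9)–(11) into (8). The total coefficients of $\mathbb EQ$ and $\mathbb E\bar\kappa$ are nonpositive, because $\Lambda\ge\sigma+16\sigma GD$. What remains is $12\Lambda D\sqrt T$. $\blacksquare$

## Appendix D. Proofs of Theorems 1, 4 and 5

In the convex case, let $h_t=F(x_t)-F(x^*)$. Then $h_t\le\langle\nabla F(x_t),x_t-x^*\rangle$.

In the DR-submodular case, let $h_t=F(x^*)-F(x_t)$. Monotonicity and concavity along nonnegative directions give

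$$h_t\le F(x^*\vee x_t)-F(x_t)\le\langle\nabla F(x_t),(x^*-x_t)_+\rangle\le\langle\nabla F(x_t),x^*\rangle .$$

In both cases, smoothness and (2) imply

$$h_{t+1}\le\Big(1-\frac1T\Big)h_t+\frac{2\theta-1}T\langle\nabla F(x_t),v_t-x^*\rangle+\frac{LD^2}{2T^2}.$$

Unrolling produces the weights $a_t$. Since $h_1\ge0$, Lemma 3 gives

$$\mathbb Eh_{T+1}\le e^{-1}h_1+\frac{13\Lambda D}{\sqrt T}.\tag{12}$$

**Theorem 4.** The output is the average of $v_1,\dots,v_T$, so it is feasible. Apply (12) with $h_1\le F(x^*)$. The counts follow from Lemma 2(a), since each phase uses one round and $N$ extra linear minimizations.

**Theorem 1.** All iterates are convex combinations of feasible points. Let $e_i$ be the expected error after the run with horizon $2^i$. The initial error is at most $\sigma D$, so $e_0\le28\Lambda D$. Applying (12) conditionally on the starting point gives

$$e_i\le e^{-1}e_{i-1}+13\Lambda D\,2^{-i/2}.$$

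Since $28\sqrt2/e+13<28$, induction yields $e_i\le28\Lambda D\,2^{-i/2}$. The last horizon exceeds $T/4$, which proves the error bound. The counts are the sums of $13qN(2^i)$ and $13qN(2^i)^2$ over $i\le k$, and both are bounded by geometric series.

**Theorem 5.** Here $\mathbb E_t\hat g_t=\ell_t$, so (8) holds with $S_3=0$. Inequality (9) is unchanged. The distances in the bound for $S_2$ telescope directly, giving

$$\mathbb ES_2\le\frac{D^2}{2\eta}+2\eta\Lambda^2T\le3\Lambda D\sqrt T .$$

So the conclusion of Lemma 3 holds, and the arguments above apply. $\blacksquare$

## Appendix E. Proof of Theorem 2

**The algorithm.** A run has $T$ iterations, with $\theta=1$, $N=N(T^4)$, $m=\lceil T/N\rceil$ and $\eta=DT/\Lambda$. The points $u_t$ and $w$ will stay in $\mathcal K$, so we take $\hat w=w$. We drop $d_t$ and replace Steps 2–4 of Algorithm 1 as follows.

Set

$$\bar x_t=x_t+\frac{u_t-x_t}T,\qquad\bar y_t=y_t+\frac{w-y_t}T,$$

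with $\bar x_t=\bar y_t=x_1$ for $t\le0$. Let $\hat g_t$ be the mean of $T^3$ independent copies of (3), with $(\bar x,\bar y)$ in place of $(x,y)$. All sampling points of a phase are again known when it opens.

Next, find $v_t\in\mathcal K$ such that

$$\Big\langle v_t-u_t+\frac\eta{\kappa(t)}\hat g_t,\ v_t-v\Big\rangle\le\frac{D^2}{2T}\qquad\text{for all }v\in\mathcal K.\tag{13}$$

This bounds the duality gap of a projection problem, so it takes $O(T)$ linear minimizations by the result quoted in Section 3.2. Set $u_t^+=v_t$, and compute $x_{t+1}$ by (2).

**One run.** Define $\ell_t,b_t,\zeta_t$ as before, with $(\bar x,\bar y)$ in place of $(x,y)$. Lemma 1 gives $\ell_t=\hat g_t+\zeta_t+b_t-b_{t-m}$ and $\mathbb E\|\zeta_t\|^2\le6\sigma^2/T^3$.

Since $x_{t+1}-\bar x_t=(v_t-u_t)/T$, smoothness gives

$$F(x_{t+1})\le F(\bar x_t)+\langle\nabla F(\bar x_t),x_{t+1}-\bar x_t\rangle+\frac L{2T^2}\|v_t-u_t\|^2 .$$

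Write $x_{t+1}=(1-\frac1T)x_t+\frac1Tx^*+\frac1T(v_t-x^*)$, and use that the tangent plane at $\bar x_t$ lies below $F$ at $x_t$ and at $x^*$. Put $W=\sum_t\|v_t-u_t\|^2$. After unrolling and using $L/(2T)\le1/(4\eta)$, we obtain

$$h_{T+1}\le e^{-1}h_1+\frac1T\Big(\sum_t\langle\ell_t,v_t-x^*\rangle+\frac W{4\eta}\Big).\tag{14}$$

We bound the three parts of $\ell_t$. First, (13) implies

$$\langle\hat g_t,v_t-x^*\rangle\le\frac{\kappa(t)}{2\eta}\Big(\|u_t-x^*\|^2-\|v_t-x^*\|^2-\|v_t-u_t\|^2+\frac{D^2}T\Big).$$

By Lemma 2(b) and $1\le\kappa(t)\le\bar\kappa$,

$$\sum_t\langle\hat g_t,v_t-x^*\rangle\le\Big(5-\frac{\bar\kappa}2\Big)\frac{\Lambda D}T-\frac W{2\eta}.\tag{15}$$

Second, $\langle\zeta_t,u_t-x^*\rangle$ has mean zero. Young's inequality applied to $\langle\zeta_t,v_t-u_t\rangle$ gives

$$\mathbb E\sum_t\langle\zeta_t,v_t-x^*\rangle\le\frac{6\eta\sigma^2}{T^2}+\frac{\mathbb EW}{4\eta}\le\frac{\Lambda D}T+\frac{\mathbb EW}{4\eta}.\tag{16}$$

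Third, all $b_t$ vanish if $m=1$, so suppose $m\ge2$. Within a phase, $v_s=u_{s+1}$ except at the closing iteration. Hence $T(\bar x_t-\bar y_t)$ is a sum of at most $m$ vectors $u_s-w$ from that phase, with coefficients in $[0,1]$. By (7), $\|\bar x_t-\bar y_t\|\le2\bar\rho/N$, and so

$$\|b_t\|\le\beta:=\sigma(4G\bar\rho/N)^{q-1}.$$

By (7) and Lemma 2(c),

$$\sum_t\|v_t-u_t\|\le2T\bar\rho+\sum_k\|\delta_k\|\le9qT\bar\rho .$$

Combining this with Lemma 2(d) yields

$$\sum_t\langle b_t-b_{t-m},v_t-x^*\rangle\le(11+18)q\beta T\bar\rho\le\frac{\bar\kappa\sigma D}T.\tag{17}$$

The last step uses $29\cdot4^{q-1}\le11\cdot32^{q-1}$ and (6) with $S=T^4$.

Insert (15)–(17) into (14). The terms in $W$ cancel. The coefficient of $\bar\kappa$ is negative, since $\Lambda\ge3\sigma$. Therefore

$$\mathbb Eh_{T+1}\le e^{-1}h_1+6\Lambda D/T^2 .$$

**Restarts.** Use horizons $T_i=\lceil2^{i/2}\rceil$ for $i=0,1,\dots$. Since $48/e+6<24$, the expected error after run $i$ is at most $24\Lambda D\,2^{-i}$. Stop at the first $i$ with $2^i\ge24\Gamma$. Run $i$ uses $O(T_i^4)$ samples, $O(T_i^2)$ linear minimizations and at most $13qN(T_i^4)$ rounds. Summing over the runs proves the theorem. $\blacksquare$

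## Appendix F. Proof of Theorem 3

We start from a convex function that reveals one hidden coordinate at a time. We then represent it so that each new coordinate can be learned only from a new sample. Throughout, $C$ denotes constants depending only on $q$. Put

$$\lambda=\frac{N^{-3/2}}{28},\qquad o_j=12\lambda j,\qquad M=\Big\lceil\frac{16(n+1)}{\lambda^2}\Big\rceil,\qquad\nu=\frac1{8Nn}.$$

**Step 1: the convex function.** For $\xi\in\mathbb R^N$, let $f_0(\xi)=\max_j(\xi_j-o_j)$ and

$$f(\xi)=\min_{\tau\in\mathbb R}\Big\{\tau+\sum_{j=1}^N\frac{(\xi_j-o_j-\tau)_+^3}{3\lambda^2}\Big\}.$$

The function $f$ is convex, as a partial minimum of a jointly convex function. The minimizer $\tau$ is the unique solution of $\sum_j(\xi_j-o_j-\tau)_+^2=\lambda^2$. It lies in $[f_0-\lambda,f_0)$, and it is $C^1$ by the implicit function theorem. Thus $f$ is $C^2$, with

$$\partial_jf=\frac{(\xi_j-o_j-\tau)_+^2}{\lambda^2},\qquad\nabla^2f=\operatorname{diag}(c)-\frac{cc^\top}{\sum_jc_j},\qquad c_j=\frac{2(\xi_j-o_j-\tau)_+}{\lambda^2}.$$

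It follows that $\nabla f$ is a probability vector, $\|\nabla^2f\|\le2/\lambda$, and

$$f_0-\lambda\le f\le f_0,\qquad\partial_jf(\xi)\ne0\ \Longrightarrow\ \xi_j-o_j>f_0(\xi)-\lambda.\tag{18}$$

Choose a smooth $\omega:\mathbb R\to\mathbb R$ with $\omega(s)=0$ for $|s|\le\lambda/2$, with $\omega(s)=s$ for $|s|\ge\lambda$, and with $\omega(s)$ always between $0$ and $s$. Rescaling one fixed such function gives $|\omega'|\le C$ and $|\omega''|\le C/\lambda$. Fix also a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-4,4]$ and vanishes outside $(-5,5)$. Applying $\omega$ coordinatewise, define

$$H(\xi)=f(\omega(\xi)),\qquad R=f-H,\qquad\psi_j=\chi\Big(\frac{H+o_j}\lambda\Big).$$

Then $|R|\le\lambda$. The functions $H$ and $R$ have gradients bounded by $C$ and Hessians bounded by $C/\lambda$. At each point at most one $\psi_j$ is nonzero.

We claim that

$$R\sum_j\psi_j^q=R.\tag{19}$$

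Suppose $R(\xi)\ne0$. Then there are a point $\xi'$ on the segment $[\omega(\xi),\xi]$ and an index $j$ with $|\xi_j|<\lambda$ and $\partial_jf(\xi')\ne0$. Since $|\xi_j'|<\lambda$, (18) gives $|f_0(\xi')+o_j|\le2\lambda$. Since $\|\xi'-\omega(\xi)\|_\infty\le\lambda$, it also gives $|f_0(\xi')-H(\xi)|\le2\lambda$. Hence $\psi_j(\xi)=1$, which proves (19).

**Step 2: the instance.** Let $\mathcal K$ be the Euclidean unit ball of $\mathbb R^{N\times M}$. Draw independent uniform keys $k_1,\dots,k_N\in\{1,\dots,M\}$, and set $\xi_j=x_{j,k_j}$.

The outcomes are $0$ and the pairs $(j,s)$ with $1\le j\le N$ and $s=\pm1$. We call $j$ the *index* of $(j,s)$, and give outcome $0$ index $0$. Define

$$p((j,s);x)=\lambda^q\Big[\psi_j^q\Big(1+\frac{sR}{2\lambda}\Big)+\nu\Big],\qquad p(0;x)=1-2\lambda^q\Big(\sum_j\psi_j^q+N\nu\Big),$$

$$\tilde F(x;(j,s))=\lambda^{q-1}H+s,\qquad\tilde F(x;0)=\lambda^{q-1}H .$$

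The probabilities are positive and $C^2$, they sum to one, and $p(0;x)\ge1/2$. By (19),

$$F(x)=\lambda^{q-1}\Big(H+R\sum_j\psi_j^q\Big)=\lambda^{q-1}f(\xi).$$

So $F$ is convex and $2$-smooth. As $|H|\le2$ on $\mathcal K$ and $q\ge2$, each loss has value, gradient and Hessian bounded by $C$.

For the moments, let $A$ denote the square bracket in $p((j,s);x)$. Where $\psi_j=0$, we also have $\nabla\psi_j=0$, and the first two derivatives of $A$ vanish. Where $\psi_j>0$, the inequality $A\ge\psi_j^q/2$ gives

$$\|\nabla A\|\le\frac{C\psi_j^{q-1}}\lambda\le\frac{CA^{1-1/q}}\lambda,\qquad\|\nabla^2A\|\le\frac{C\psi_j^{q-2}}{\lambda^2}\le\frac{CA^{1-2/q}}{\lambda^2}.$$

For this outcome $p=\lambda^qA$, so

$$p\,\|\nabla\log p\|^q\le C,\qquad p\,\|\nabla^2\log p\|^{q/2}\le C .$$

At most two outcomes of positive index contribute at any $x$. For outcome $0$, we have $\|\nabla p\|\le C\lambda^{q-1}$, $\|\nabla^2p\|\le C\lambda^{q-2}$ and $p\ge1/2$. This proves all the regularity claims.

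**Step 3: what an outcome reveals.** For $0\le r<N$, consider the open set

$$U_r=\{\xi:|\xi_i|<\lambda/2\text{ for all }i>r\}.$$

The following hold on $U_r$.

- (i) $\psi_j=0$ for $j\ge r+2$.
- (ii) The losses and probabilities of outcomes of index at most $r$ do not change when $\xi_{r+1},\dots,\xi_N$ are replaced by $0$.

For (i), we have $\omega(\xi_{r+1})=0$, so (18) gives $H\ge-o_{r+1}-\lambda$. Hence $H+o_j\ge11\lambda$ for $j\ge r+2$.

For (ii), the claim is immediate for $H$ and all $\psi_j$. It remains to check $f$ at points where $\psi_j>0$ for some $j\le r$. At such a point,

$$f_0(\xi)\ge H-2\lambda>-o_r-7\lambda,\qquad\text{whereas}\qquad\xi_i-o_i<-o_r-11\lambda\ \text{ for }i>r .$$

Shrinking the coordinates $i>r$ to zero preserves the second inequality and leaves $f_0$ unchanged. By (18), the corresponding partial derivatives of $f$ vanish along the way. This proves (ii).

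Since $U_r$ is open, the equalities in (ii) also hold for derivatives in $x$.

**Step 4: one key per round.** Consider a reference execution of the algorithm. In it, the samples of round $r$ and the evaluations that follow that round are answered with $\xi_{r+1},\dots,\xi_N$ replaced by $0$. These answers use only $k_1,\dots,k_r$.

Call a point *good* in each of the following cases:

- it is listed in round $r$ and its vector $\xi$ lies in $U_{r-1}$;
- it is evaluated after round $r$, before any further round, and $\xi\in U_r$;
- it is the output and $\xi\in U_{N-1}$.

In the reference execution, each point is independent of the keys involved in its test. For the output this holds because there are fewer than $N$ rounds. A point of the unit ball has at most $4/\lambda^2$ coordinates of magnitude at least $\lambda/2$. So it fails its test with probability at most $4/(\lambda^2M)$. Over at most $n+1$ points, the failure probability is at most $1/4$.

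At a good point of round $r$, (i) shows that every outcome of index above $r$ has probability $\lambda^q\nu$. This holds in both the real and the reference execution. The probability of ever drawing such an outcome at a good point is at most $2Nn\nu=1/4$.

By (ii), the remaining outcome probabilities at good points agree in the two executions. So do all evaluations at good points of outcomes of index at most $r$. The executions can therefore be coupled to agree until a point fails its test or some round $r$ returns an index above $r$. With probability at least $1/2$ neither occurs, and the real output has $|\xi_N|<\lambda/2$.

**Step 5: the gap.** By (18), such an output satisfies

$$f(\xi)\ge-\frac\lambda2-12\lambda N-\lambda\ge-14\lambda N=-\frac1{2\sqrt N}.$$

The point whose key coordinates all equal $-1/\sqrt N$, with all other coordinates zero, is feasible and has $f\le-1/\sqrt N$. Averaged over the keys, the expected error is thus at least

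$$\frac12\cdot\frac{\lambda^{q-1}}{2\sqrt N}=\tfrac14\,28^{1-q}N^{-(3q-2)/2}.$$

Some fixed choice of keys attains this bound. $\blacksquare$
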